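\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ai}{\operatorname{Ai}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Cube-Root Staffing of a Call Center with Redials, Reconnects and Controlled Holding Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent who shortens a call is free sooner, but the customer is more likely to call again. We study this trade-off in the Markovian call center model with abandonments, redials and reconnects, at a constant fresh arrival rate. The service speed may be changed at any moment. The rate at which an agent resolves requests is assumed to have a unique, interior, quadratic maximum as a function of the speed, so that leaving the best constant speed always costs capacity. We prove that feedback control nevertheless lowers the cost of randomness, at offered load $n$, from order $n^{1/2}$ to order $n^{1/3}$. For safety staffing of order $n^{1/3}$ we find the minimal long-run rate of lost customers over all policies, including the leading constant, in terms of Airy functions and one first-order differential equation. The minimum is approached by rules that do not observe the orbits. For safety staffing $b$ with $n^{1/3}\log^{2/3}n\ll b\ll n$ we find the logarithmic asymptotics of the minimal loss rate, where policies may identify callers and withhold service. At square-root staffing this rate is $\exp(-(c+o(1))n^{1/4})$, with an explicit $c>0$.
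\end{abstract}

\section{Introduction}

Large call centers are commonly staffed by the square-root rule: an offered load $n$ calls for $n+\beta\sqrt n$ agents, and randomness then causes idleness and abandonments of order $\sqrt n$ \cite{HW,GMR,BMR}. Part of the load consists of repeated attempts. Ding, Remerova, van der Mei and Zwart \cite{DRMZ} distinguish \emph{redials}, which follow an abandonment, from \emph{reconnects}, which follow a conversation with an agent. They derive the fluid limit of a model with both features and combine it with the Erlang A formula.

The reconnect probability is a constant in \cite{DRMZ}. The authors point out, however, that agents have some control over the holding time, and that the holding time may affect this probability. They ask how the two should be balanced, and how much staffing cost can be saved by better planning. In this paper we take up these questions in the following form: ``How many agents does a large call center need when its holding times are controlled optimally?''

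At first sight there is little to gain. An agent who works at speed $\mu$, with reconnect probability $q(\mu)$, resolves requests at rate $\mu(1-q(\mu))$. The natural choice is the speed that maximizes this rate, since any other speed wastes capacity. We show that this choice is not optimal even in order of magnitude. Reconnects come back after a delay, so small changes of speed move work between the agents and the reconnect orbit, which then serves as a buffer. When the maximum is unique, interior and quadratic, this lowers the cost of randomness to order $n^{1/3}$, and no policy achieves a smaller order. Theorem~\ref{thm:main} gives the exact constant. Theorem~\ref{thm:tail} shows how fast the minimal loss rate decays when more agents are added. With square-root staffing it is exponentially small in $n^{1/4}$.

Many-server systems with returning customers have been studied on the fluid scale and on the square-root scale. Yom-Tov and Mandelbaum \cite{YM} develop square-root staffing for returns after service, and Janssen and van Leeuwaarden \cite{JL} do so for slow retrials. Van Leeuwaarden et al.\ \cite{LMS} use retrials deliberately to shift work, and obtain corrections on the square-root scale. Daw et al.\ \cite{DPZ} extend the fluid model of \cite{DRMZ}. Routing to agents who differ in speed and resolution probability is treated by de V\'ericourt and Zhou \cite{VZ}, who identify the role of the resolution rate, and by Zhan and Ward \cite{ZW}. Ata and Ka\c{s}\i karalar \cite{AK} study routing with transfers in the Halfin--Whitt regime. Hopp et al.\ \cite{HIY} observe that discretion over task completion makes quality a buffer against variability. The model closest to ours is that of Chan, Yom-Tov and Escobar \cite{CYE}, in which both the service rate and the return probability increase when the system is congested. They analyze threshold rules with two speeds in a fluid model. To our knowledge, the optimal order of the stochastic cost has not been determined for a model of this kind.

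The exponent $1/3$ is known from dynamic pricing. Kim and Randhawa \cite{KR} show that state-dependent prices reduce the effect of variability from $n^{1/2}$ to $n^{1/3}$; see also Qu and Varma \cite{QV}. The idea of trading a second-order cost for a first-order drift is taken from that literature. A price, however, removes or creates demand, whereas our control only postpones work, and postponed work consumes capacity when it returns. This leads to a second, slow variable of size $n^{2/3}$. It enters the constant in Theorem~\ref{thm:main}, and it alone determines the constant in Theorem~\ref{thm:tail}. To separate the two time scales we use occupation measures, in the spirit of Kurtz \cite{Kurtz}.

Section~\ref{sec:model} describes the model. Section~\ref{sec:loss} presents the two theorems, and Section~\ref{sec:staff} turns them into staffing rules. Section~\ref{sec:concl} concludes. All proofs are in the appendices.

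\section{Model description}\label{sec:model}

Fresh calls arrive as a Poisson process of rate $\lambda$ at a center with $s$ agents. Each waiting customer abandons at rate $\theta>0$. He then joins the redial orbit with probability $p\in[0,1)$, and is \emph{lost} otherwise. Customers in the redial and reconnect orbits call again at rates $\delta_{RD}>0$ and $\delta_{RC}>0$, respectively.

Each busy agent works at a \emph{speed} $\mu\in[\mu_{\min},\mu_{\max}]\subset(0,\infty)$, which may be changed at any moment. A call handled at speed $\mu$ ends at rate $\mu$. The customer then joins the reconnect orbit with probability $q(\mu)$, and otherwise his request is resolved. We call $r(\mu)=\mu(1-q(\mu))$ the \emph{resolution rate}. The following assumption is in force throughout.

\medskip\noindent\textbf{Assumption.} The function $q$ is continuous with values in $[0,1)$. The function $r$ has a unique maximizer $\mu_*$, which lies in $(\mu_{\min},\mu_{\max})$. With $r_*=r(\mu_*)$, there is a $\kappa>0$ such that
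\begin{equation}\label{eq:quad}
r(\mu_*(1+t))=r_*\bigl(1-\kappa t^2+o(t^2)\bigr),\qquad t\to0 .
\end{equation}
We write $q_*=q(\mu_*)$. For example, $q(\mu)=(\mu/\mu_0)^k$ with $k>0$, on a suitable interval, gives $q_*=1/(k+1)$ and $\kappa=(k+1)/2$.

Let $X$ be the number of customers waiting or in service, and let $Y$ and $W$ be the numbers in the redial and reconnect orbits. These are $Z_Q$, $Z_{RD}$ and $Z_{RC}$ in \cite{DRMZ}. The system starts empty. A \emph{policy} chooses, in a predictable way, the number $B\le\min(X,s)$ of calls in service and their speeds $\mu_1,\dots,\mu_B$. The other $Q=X-B$ calls wait. The jumps of $(X,Y,W)$ and their intensities are
\[
\begin{array}{ll@{\qquad\quad}ll}
(1,0,0): & \lambda, & (-1,0,0): & \sum_i r(\mu_i)+(1-p)\theta Q,\\[2pt]
(1,-1,0): & \delta_{RD}Y, & (-1,1,0): & p\theta Q,\\[2pt]
(1,0,-1): & \delta_{RC}W, & (-1,0,1): & \sum_i \mu_iq(\mu_i).
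\end{array}
\]
A policy may use independent randomization and the whole history, including the orbits and the identities of the callers. It may also interrupt or withhold service. It is \emph{non-idling} if $B=\min(X,s)$ at all times. A non-idling policy with one constant speed gives the model of \cite{DRMZ}.

The \emph{loss rate} of a policy is
\[
L=\limsup_{T\to\infty}\frac1T\,\E\int_0^T(1-p)\theta Q(t)\,dt .
\]
The abandonment rate is $L/(1-p)$ and the mean queue length is $L/((1-p)\theta)$, so a target for either is a target for $L$. We put
\[
n=\frac{\lambda}{r_*},\qquad b=s-n,\qquad \ell=(\kappa n)^{1/3},\qquad
\alpha=\frac{(1-p)\theta}{r_*},\qquad D=\frac{\delta_{RC}}{\mu_*}.
\]
Thus $n$ is the offered load at speed $\mu_*$, reconnects included, and $b$ is the safety staffing. Let $L^*(n,s)$ be the infimum of $L$ over all policies. In all limits, $\lambda$ and $s$ grow and the other model parameters are fixed.

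\section{The minimal loss rate}\label{sec:loss}

We first explain the scales informally. If all agents change their speed by a fraction $t$, the rate of call completions changes by about $\mu_*nt$, while the capacity of only $\kappa nt^2$ agents is wasted. Keeping $X$ within distance $d$ of $s$ requires $t$ of order $1/d$. The waste $\kappa n/d^2$ balances the idleness $d$ when $d=\ell$.

Calls that are cut short come back. A surplus of $zn/(D\ell)$ customers in the reconnect orbit must be met by a relative speed-up $z/\ell$, which wastes another $\ell z^2$ agents. Hence there are two variables. The queue moves on the scale $n^{1/3}$ over times of order $n^{-1/3}$, and the orbit moves on the scale $n^{2/3}$ over times of order $n^{1/3}$.

\subsection{The limit function}

Let $\mathcal M$ be the set of absolutely continuous probability densities $m$ on $\R$ with a finite first moment and finite Fisher information $\mathcal I(m)=\int (m')^2/m$. For $v\in[0,1]$ define
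\begin{equation}\label{eq:H}
\mathcal H(v,m)=(1-v)\alpha\int x^+m\,dx+v\Bigl(\int x^-m\,dx+\mathcal I(m)\Bigr),
\qquad H(v)=\inf_{m\in\mathcal M}\mathcal H(v,m).
\end{equation}
The three terms account for waiting, idleness and changes of speed. One may think of $v$ as the marginal cost of one more unresolved customer.

Let $\mathcal V$ be the set of smooth functions $v:\R\to[0,1]$ whose derivative has compact support. For $\beta\in\R$ define
\begin{equation}\label{eq:g}
G_v(z)=Dv'(z)+H(v(z))+(z^2-\beta)v(z),\qquad
g(\beta)=\sup_{v\in\mathcal V}\,\inf_{z\in\R}G_v(z).
\end{equation}
Let $-a_1\approx-2.338$ be the largest zero of the Airy function $\Ai$, and put $\beta_0=4^{1/3}a_1$.

\begin{lemma}\label{lem:g}
\begin{enumerate}
\item[(a)] $H$ is continuous and concave, $H(0)=H(1)=0$, and $0\le H(v)\le\beta_0v$. For $0<v<1$ and $k=\alpha(1-v)/v$ we have $H(v)=4^{1/3}v\zeta$, where $\zeta$ is the smallest positive root of
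\[
\frac{\Ai'}{\Ai}(-\zeta)+k^{1/3}\frac{\Ai'}{\Ai}(-k^{-2/3}\zeta)=0 .
\]
\item[(b)] If a $C^1$ function $v:[z_-,z_+]\to[0,1]$ satisfies $v(z_-)=0$, $v(z_+)=1$ and $G_v\le\gamma$, then $g(\beta)\le\gamma$. Conversely, for every $\gamma>g(\beta)$ there are $z_-<z_+$ and $v\in\mathcal V$ with $v=0$ on $(-\infty,z_-]$, $v=1$ on $[z_+,\infty)$, and $G_v<\gamma$ on $[z_-,z_+]$.
\item[(c)] $0\le g(\beta)-\max_{0\le v\le1}\{H(v)-\beta v\}\le3(D/4)^{2/3}$.
\item[(d)] $g$ is a continuous, strictly decreasing bijection from $\R$ onto $(0,\infty)$, and $\log g(\beta)\sim-\frac{4}{3D}\beta^{3/2}$ as $\beta\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix A.2. \end{proof}

By part (b), $g(\beta)$ is the threshold value of $\gamma$ above which the first-order relation $G_v\le\gamma$ allows $v$ to pass from $0$ to $1$. Part (c) makes $g$ nearly explicit when reconnect delays are long compared with holding times.

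\subsection{Safety staffing of cube-root order}

A manager cannot see the orbits. It turns out that a moving average of the past speeds is enough.

\begin{definition}\label{def:rule}
Let $K,x_0>0$, and let $U:\R\times[-K,K]\to[-K,K]$ be continuous, with $U(x,\omega)=K\operatorname{sign}(x)$ for $|x|\ge x_0$. For large $n$, the \emph{feedback rule} $U$ is the non-idling policy in which every busy agent works at speed
\[
\mu_*\Bigl(1+\frac{U(x,\omega)}{\ell}\Bigr),\quad\text{where}\quad
x=\frac{X-s}{\ell},\quad \frac{d\omega}{dt}=\delta_{RC}\bigl(U(x,\omega)-\omega\bigr),\quad\omega(0)=0.
\]
\end{definition}

\begin{theorem}\label{thm:main}
Let $n\to\infty$ and $(s-n)/\ell\to\beta\in\R$. Then
\[
\frac{L^*(n,s)}{r_*(\kappa n)^{1/3}}\longrightarrow g(\beta).
\]
Moreover, for every $\eta>0$ there is a feedback rule $U$, not depending on $n$, whose loss rate satisfies $\limsup L/(r_*\ell)\le g(\beta)+\eta$.
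\end{theorem}
\begin{proof} See Appendix A.3 for the lower bound and Appendix A.4 for the upper bound. \end{proof}

The two kinds of repeated attempts enter the limit differently. Redials appear only through the factor $1-p$ in $\alpha$, and their delay plays no role. The delay of the reconnects appears at leading order, through $D$.

\subsection{Larger safety staffing}

\begin{theorem}\label{thm:tail}
Let $n\to\infty$ with $b/n^{1/3}\to\infty$ and $b/n\to0$. Then
\[
\log L^*(n,s)=-(1+o(1))\,\frac{4\mu_*}{3\delta_{RC}}\,\frac{b^{3/2}}{\sqrt{\kappa n}}+O(\log n).
\]
In particular, if $s=n+\beta\sqrt n+o(\sqrt n)$ with $\beta>0$, then
\[
\log L^*(n,s)\sim-\frac{4\mu_*\beta^{3/2}}{3\delta_{RC}\sqrt\kappa}\,n^{1/4}.
\]
\end{theorem}
\begin{proof} See Appendix A.5. \end{proof}

For comparison, the loss rate of the Erlang A model with square-root staffing grows like $\sqrt n$ \cite{GMR}. The policy used for Theorem~\ref{thm:tail} is not a feedback rule in the sense of Definition~\ref{def:rule}. It observes the orbit, and at rare moments it writes off the customers who are present.

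The constant has a simple interpretation. The scaled orbit has a drift proportional to $z^2-\beta$. It is stable near $-\sqrt\beta$, and beyond $+\sqrt\beta$ the speed-up needed to keep pace with the reconnects wastes more than the spare capacity. Losses occur when noise carries it across this barrier. The same drift, with the same exponent $3/2$, is familiar from random Schr\"odinger operators \cite{Halperin}.

\section{Staffing rules}\label{sec:staff}

Call a policy a \emph{schedule} if it is non-idling and all agents use a common deterministic speed $\mu(t)$. Every constant speed is a schedule. For the cost comparison, suppose that a lost customer costs $1$ and that an agent costs $v_0r_*$ per unit of time, where $0<v_0<1$. Without randomness, the minimal cost would be $v_0\lambda$.

\begin{proposition}\label{prop:static}
There is a $c>0$ such that, for all large $n$, all $s$ and all schedules,
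\[
L+b^+\ge c\sqrt n\qquad\text{and}\qquad v_0r_*s+L\ge v_0\lambda+c\sqrt n .
\]
\end{proposition}

\begin{corollary}\label{cor:staff}
\begin{enumerate}
\item[(a)] For fixed $\gamma>0$, the smallest $s$ with $L^*(n,s)\le\gamma r_*\ell$ is
\[
s=n+g^{-1}(\gamma)\,(\kappa n)^{1/3}+o(n^{1/3}).
\]
\item[(b)] With $C_*=\min_\beta\{v_0\beta+g(\beta)\}$,
\[
\min_s\{v_0r_*s+L^*(n,s)\}=v_0\lambda+C_*r_*(\kappa n)^{1/3}+o(n^{1/3}),
\]
and $0<H(v_0)\le C_*\le H(v_0)+3(D/4)^{2/3}$.
\end{enumerate}
\end{corollary}
\begin{proof}[Proofs] See Appendix A.6. \end{proof}

Thus a schedule needs at least of order $\sqrt n$ safety agents for a target that feedback meets with $O(n^{1/3})$. The feedback rules achieve this while changing the speed by a fraction of order $n^{-1/3}$ only.

\section{Conclusion}\label{sec:concl}

We have solved, asymptotically, the problem of choosing the staffing level and the holding times together in the Markovian model with redials and reconnects. When the resolution rate has a unique, interior, quadratic maximum, the optimal cost of randomness is of order $n^{1/3}$. It can be approached using only the number of calls present and a moving average of past speeds.

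Several questions remain. First, the results are asymptotic, and $\ell<\sqrt n$ only when $n>\kappa^2$. We have not measured the savings for centers of moderate size. Second, we have treated a constant arrival rate. Since the orbit equilibrates slowly, a day with changing parameters requires a separate analysis. Third, the reconnect probability in our model depends on the speed at the moment when the call ends. It would be interesting to let it depend on the realized length of the call.

\section*{Appendices}

\subsection*{Appendix A.1: Notation and preliminaries}

The letters $c$ and $C$ denote positive constants that do not depend on $n$, the state or the control. They may depend on objects that are fixed before $n\to\infty$. Put
\[
N=X+Y+W,\qquad I=s-B,\qquad J=r_*s-\sum_ir(\mu_i)\ \ge\ r_*I .
\]
So $I$ is the number of idle agents, $J$ is the unused resolution capacity, and $X-s=Q-I$. For a function $f$ of the state, $\A f$ is the sum, over the six jumps, of the intensity times the increment of $f$. The total intensity is $\rho\le C(n+N)$. Under a feedback rule the state also includes $\omega\in[-K,K]$, and $\A f$ includes the term $\delta_{RC}(U-\omega)\partial_\omega f$. A \emph{test function} is a function $f$ of polynomial growth; if it depends on $\omega$, we also require $\partial_\omega f$ to be continuous and of polynomial growth.

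\begin{lemma}\label{lem:occ}
For every $n\ge1$, $s$ and policy, the time-averaged laws of the state and the control have a limit point under which
\[
\E\,\A f=0\ \text{ for all test functions } f,\qquad L=(1-p)\theta\,\E Q,\qquad \E N^k\le C_kn^k\quad(k\ge1).
\]
\end{lemma}
\begin{proof}
Choose $a>1$ with $ap<1$ and $a\max q<1$, and let $F=X+a(Y+W)$. Then $\A F\le\lambda-cF$. The jumps of $F$ are bounded and $\rho\le C(n+F)$, so $\A F^k\le C_kn^k-cF^k$ for integers $k\ge2$. Dynkin's formula applies because $N(t)$ is at most the number of fresh arrivals. It gives $\sup_t\E N(t)^k\le C_kn^k$.

Take $T_j\to\infty$ along which the upper limit defining $L$ is attained. The control lies in a compact set, so the laws averaged over $[0,T_j]$ converge along a subsequence, together with all moments. Now divide Dynkin's formula for $f$ by $T_j$ and let $j\to\infty$.
\end{proof}

From now on, $\E$ and the norms $\|\cdot\|_k$ refer to this law, unless a time is mentioned. Given a scale $h>0$, define
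\begin{equation}\label{eq:scale}
\sigma=\frac{nh}{D},\quad \bar W=\frac{nq_*}{D},\quad
w=\frac{W-\bar W}{\sigma},\quad z=\frac{N-s-\bar W}{\sigma},\quad
u=\frac1{nh}\sum_i\Bigl(\frac{\mu_i}{\mu_*}-1\Bigr).
\end{equation}
The list of intensities gives
\begin{align}
\A N&=J-r_*b-(1-p)\theta Q,\qquad \A Y=p\theta Q-\delta_{RD}Y,\label{eq:AN}\\
\A W&=\mu_*nh\,(u-w)+\mu_*q_*b-\mu_*I+J=\delta_{RC}\,\sigma(u-w)+O(|b|+J).\label{eq:AW}
\end{align}
In particular,
\begin{equation}\label{eq:flow}
\E J=r_*b+L,\qquad \delta_{RD}\E Y=p\theta\,\E Q .
\end{equation}
Finally, let $h\to0$ and $s/n\to1$. Then, uniformly over all controls and over $a$ in a bounded set,
\begin{equation}\label{eq:conj}
J/r_*\ \ge\ I+\kappa nh^2\bigl(2au-a^2-o(1)\bigr).
\end{equation}
To see this, write $e(t)=1-r(\mu_*(1+t))/r_*$. By the Assumption, $e(t)\ge ct^2$ for all admissible $t$. So $2\kappa aht-e(t)$ is negative unless $t=O(h)$, and then it is at most $\kappa h^2(a^2+o(1))$ by \eqref{eq:quad}. Summing over the $B\le s$ busy agents gives \eqref{eq:conj}.

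\subsection*{Appendix A.2: Proof of Lemma~\ref{lem:g}}

\begin{proof}
(a) As an infimum of nonnegative affine functions, $H$ is nonnegative, concave and upper semicontinuous. A density on the negative half-line gives $H(0)=0$, and widely spread densities on the positive half-line give $H(1)=0$. Continuity follows.

Writing $m=\chi^2$ gives $\mathcal I(m)=4\int(\chi')^2$. By the Rayleigh principle, $H(v)/v$ is the lowest eigenvalue of $-4\,d^2/dx^2+x^-+kx^+$. For the eigenvalue $4^{1/3}\zeta$, the decaying solutions are $\Ai(-4^{-1/3}x-\zeta)$ on $x<0$ and $\Ai((k/4)^{1/3}x-k^{-2/3}\zeta)$ on $x>0$. The ground state does not vanish at $0$, and matching logarithmic derivatives there gives the stated equation. The trial function $\Ai(-4^{-1/3}x-a_1)1_{\{x<0\}}$ gives $H(v)\le\beta_0v$.

(b) Let $v$ be as in the first statement, and let $\tilde v\in\mathcal V$. The difference $v-\tilde v$ is nonpositive at $z_-$ and nonnegative at $z_+$. So it has a zero at which its derivative is nonnegative. There $G_{\tilde v}\le G_v\le\gamma$, and hence $g(\beta)\le\gamma$.

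For the converse we use a remark on smoothing. Suppose that $v$ is Lipschitz and constant near $\pm\infty$. Since $G_v$ is linear in $v'$ and otherwise continuous, mollification preserves an almost-everywhere bound on $G_v$ up to an arbitrarily small error. Such functions may therefore be used in \eqref{eq:g}.

Choose $\gamma_0\in(g(\beta),\gamma)$. Then $\gamma_0>0$, because $v=0$ shows that $g\ge0$. Take $z_0<0$ so negative that $y_0=\gamma_0/(z_0^2-\beta)$ lies in $(0,1)$ and
\begin{equation}\label{eq:ramp}
y_0\bigl(D+\beta_0+(z_0-1)^2-\beta\bigr)<\gamma .
\end{equation}
By Peano's theorem, the equation $G_v=\gamma_0$ has a solution to the right of $z_0$ with $v(z_0)=y_0$. It cannot reach $0$, where its derivative would be positive.

Suppose that it never reaches $1$. Then for every $\eta>0$ there is a $z_1>0$ with $Dv'(z_1)\le\eta$. Extend $v$ by constants outside $[z_0,z_1]$. The resulting function satisfies $G_v\ge\gamma_0-\eta$ almost everywhere, which contradicts $\gamma_0>g(\beta)$ for small $\eta$.

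So $v$ first reaches $1$ at some $z_1$. There $v'\ge0$, whence $z_1^2-\beta\le\gamma_0$. Extend $v$ by $1$ on $[z_1,\infty)$, by $0$ on $(-\infty,z_0-1]$, and linearly on $[z_0-1,z_0]$. By (a) and \eqref{eq:ramp}, the essential supremum of $G_v$ over a neighborhood of $[z_0-1,z_1]$ is less than $\gamma$. Mollification completes the construction.

(c) Constant functions give the lower bound. For the upper bound, apply (b) to the linear function that rises from $0$ to $1$ on $[-\varepsilon,\varepsilon]$. The excess is at most $D/(2\varepsilon)+\varepsilon^2$, and we take $\varepsilon=(D/4)^{1/3}$.

(d) Let $a=\sqrt{\beta^++1}$ and $v(z)=\exp(-D^{-1}\int_z^\infty(a^2-t^2)^+dt)$. Then $G_v\ge v$, so $g(\beta)\ge e^{-4a^3/(3D)}>0$.

Next let $\beta\ge\beta_0+1$ and $a=\sqrt{\beta-\beta_0}$, and solve $Dv'=\gamma+(a^2-z^2)v$ with $v(-a)=0$. By (a), $G_v\le\gamma$ as long as $v\le1$. Also
\[
v(a)=\frac\gamma D\int_{-a}^a\exp\Bigl(\frac1D\int_y^a(a^2-t^2)\,dt\Bigr)dy\ \ge\ \frac\gamma D\,e^{(4a^3/3-a)/D},
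\]
where we restricted $y$ to $[-a,-a+1]$. So (b) gives $g(\beta)\le De^{-(4a^3/3-a)/D}$. The two bounds prove the asymptotics. By \eqref{eq:g}, $g$ is nonincreasing and $1$-Lipschitz, and $g(\beta)\ge-\beta$.

It remains to prove strict monotonicity. Let $\varepsilon>0$, $\gamma=g(\beta+\varepsilon)$ and $\gamma'\in(\gamma/2,\gamma)$. Take $v\in\mathcal V$ with $G_v\ge\gamma'$ at the parameter $\beta+\varepsilon$. Fix $a>0$ with $a^2\ge\beta+\varepsilon+\gamma+1$. On $[-a-1,a]$ we have $Dv'\ge\gamma/2-Cv$. Hence $v\ge c$ on $[-a,a]$, with $c$ independent of $v$ and $\gamma'$. By concavity of $H$, the function $\tilde v=(1-t)v+t$ satisfies, at the parameter $\beta$,
\[
G_{\tilde v}(z)\ge(1-t)\gamma'+t(z^2-\beta-\varepsilon)+\varepsilon v(z).
\]
For a small $t>0$ independent of $\gamma'$, this is at least $\gamma'+t$, both for $|z|\le a$ and for $|z|>a$. Thus $g(\beta)\ge\gamma+t$.
\end{proof}

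\subsection*{Appendix A.3: Proof of Theorem~\ref{thm:main}, lower bound}

In this appendix and the next, $b/\ell\to\beta$, $h=1/\ell$ and $x=(X-s)/\ell$. Then $\kappa nh^2=\ell$, $\sigma=\ell^2/(\kappa D)$ and $\lambda/\sigma=r_*D\ell$. The following two lemmas describe the slow and the fast variable under an arbitrary sequence of policies.

\begin{lemma}\label{lem:slow}
If $L=o(n)$ and $v\in\mathcal V$, then
\[
\frac{L}{r_*\ell}=\E\Bigl[(1-v(z))\frac{\alpha Q}{\ell}+v(z)\frac{J}{r_*\ell}+Dv'(z)-\beta v(z)\Bigr]+o(1).
\]
\end{lemma}
\begin{proof}
Let $f=\sigma\int_0^zv$. The variable $N$ jumps by $\pm1$ with total intensity $2\lambda-\A N$, so
\[
\A f=v(z)\,\A N+\frac{v'(z)+O(1/\sigma)}{2\sigma}\,(2\lambda-\A N).
\]
By \eqref{eq:AN} and \eqref{eq:flow}, $\E|\A N|=o(n)$. Hence $0=\E[v(z)\A N]/(r_*\ell)+D\,\E v'(z)+o(1)$. Insert \eqref{eq:AN} and add the identity $L/(r_*\ell)=\alpha\E Q/\ell$.
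\end{proof}

\begin{lemma}\label{lem:fast}
If $L=O(\ell)$, then the laws of $(x,z,u)$ are tight. Let $(\hat x,\hat z,\hat u)$ be a weak limit, and write $\E_z$ for expectation given $\hat z=z$. For almost every $z$ under the law of $\hat z$, the conditional law of $\hat x$ has a density $m_z\in\mathcal M$, and
\begin{equation}\label{eq:fisher}
m_z'(x)=-\E_z[\hat u-z\mid\hat x=x]\,m_z(x),\qquad \E_z\hat u^2\ge z^2+\mathcal I(m_z).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:flow}, the means of $Q$, $I$, $J$ and $Y$ are $O(\ell)$. So $\E|x|=O(1)$ and $\E|z-w|=O(\ell/\sigma)\to0$. The bound $e(t)\ge ct^2$ and the Cauchy--Schwarz inequality give $u^2\le CJ/\ell$, so $\E u^2=O(1)$. For $f(w)=\sqrt{1+w^2}$, Lemma~\ref{lem:occ} and \eqref{eq:AW} give
\[
\E[f'(w)(w-u)]=O(\ell/\sigma)+O(n/\sigma^2)\to0 .
\]
As $wf'(w)\ge|w|-1$ and $|f'|\le1$, we get $\E|w|=O(1)$. This proves tightness, and $\E|\hat x|$ and $\E\hat u^2$ are finite.

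Since $X=N-Y-W$, we have
\[
\A X=\mu_*nh\,(w-u)+O(|b|+J+Q+Y).
\]
The jumps of $X$ have total intensity $\rho_X=\A X+2\mu_*(B+nhu)+2\theta Q$. Therefore $\E|\rho_X-2\mu_*n|=O(nh)$. For $\varphi\in C_c^\infty(\R^2)$, Taylor's formula gives
\[
\A\varphi(x,z)=\varphi_x\frac{\A X}{\ell}+\varphi_z\frac{\A N}{\sigma}+\varphi_{xx}\frac{\rho_X}{2\ell^2}+O\Bigl(\frac\rho{\ell^3}\Bigr).
\]
Multiply by $\ell^2/(\mu_*n)$, take expectations, and use the uniform integrability of $u$. In the limit,
\[
\E\bigl[\varphi_x(\hat x,\hat z)(\hat z-\hat u)+\varphi_{xx}(\hat x,\hat z)\bigr]=0 .
\]
Take product functions $\varphi$, with the factor in $x$ from a countable dense family. It follows that, for almost every $z$,
\begin{equation}\label{eq:ibp}
\E_z\psi'(\hat x)=\E_z[\psi(\hat x)(\hat u-z)]
\end{equation}
whenever $\psi$ is the derivative of a function in $C_c^\infty(\R)$. The identity extends to all $\psi\in C_c^\infty(\R)$ and to $\psi=1$: multiply a primitive of $\psi$ by a cutoff $\chi(\cdot/k)$, and let $k\to\infty$ by dominated convergence.

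The choice $\psi=1$ gives $\E_z\hat u=z$. By \eqref{eq:ibp}, the distributional derivative of the conditional law $\nu$ of $\hat x$ is the finite measure $-\E_z[\hat u-z\mid\hat x=x]\,\nu(dx)$. So $\nu$ has a density, which is then absolutely continuous and satisfies the first part of \eqref{eq:fisher}. By Jensen's inequality, $\mathcal I(m_z)\le\E_z(\hat u-z)^2=\E_z\hat u^2-z^2$.
\end{proof}

\begin{proof}[Proof of the lower bound]
Take any policies and a subsequence along which $L/(r_*\ell)$ has a finite limit $\Lambda$. Pass to a further subsequence as in Lemma~\ref{lem:fast}. We have $Q\ge\ell x^+$ and $I\ge\ell x^-$. Inequality \eqref{eq:conj}, with $a$ the point of $[-k,k]$ nearest to $u$, gives
\[
J/(r_*\ell)\ge x^-+\min(u^2,k^2)-o(1).
\]
Insert these bounds in Lemma~\ref{lem:slow}. The resulting integrand is continuous and bounded below. Letting $n\to\infty$ and then $k\to\infty$, we obtain for every $v\in\mathcal V$
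\[
\Lambda\ge\E\bigl[(1-v(\hat z))\alpha\hat x^++v(\hat z)(\hat x^-+\hat u^2)+Dv'(\hat z)-\beta v(\hat z)\bigr].
\]
By \eqref{eq:fisher} and \eqref{eq:H}, the right side is at least $\E\,G_v(\hat z)\ge\inf_zG_v(z)$. Hence $\Lambda\ge g(\beta)$.
\end{proof}

\subsection*{Appendix A.4: Proof of Theorem~\ref{thm:main}, upper bound}

Fix $\gamma>g(\beta)$, and take $v$, $z_-$ and $z_+$ from the second part of Lemma~\ref{lem:g}(b). In Steps 1--3, $U$ is any feedback rule with $K>\max(|z_-|,|z_+|)$. We write $U$ for $U(x,\omega)$ and $\mu$ for the common speed. Now $Q=\ell x^+$ and $I=\ell x^-$.

\medskip\noindent\emph{Step 1: moment bounds.} Let $\Xi=W-\bar W-\sigma\omega$. By \eqref{eq:quad}, $\mu q(\mu)=\mu_*q_*+\mu_*hU+O(h^2)$. Using $B=n+b-I$, we find
\begin{align}
\A\Xi&=-\delta_{RC}\Xi-\mu q(\mu)I+O(\ell),\label{eq:AXi}\\
\A X&=\mu_*nh\,(\omega-U)+\delta_{RC}\Xi+\delta_{RD}Y+\mu I-\theta Q+O(\ell).\label{eq:AX}
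\end{align}
Suppose that $\xi$ is an affine function of the state with jumps of size at most $1$. Suppose also that $\A\xi\le-k\xi+Z$ on $\{\xi>0\}$, where $Z\ge0$ and $0<k\le C$. We claim that
\begin{equation}\label{eq:mom}
k\|\xi^+\|_4\le\|Z\|_4+C\sqrt n .
\end{equation}
Indeed, $\A(\xi^+)^4\le4(\xi^+)^3\A\xi+6(\xi^++1)^2\rho$, and $\|\rho\|_2\le Cn$. With $a=\|\xi^+\|_4$, H\"older's inequality gives $ka^4\le a^3\|Z\|_4+Cn(a+1)^2$. If $a\ge\sqrt n$, divide by $a^3$. Otherwise \eqref{eq:mom} is trivial.

Apply \eqref{eq:mom} to $\Xi$, to $Y$, and to $X-s-x_0\ell$. Where the last variable is positive, $U=K\ge\omega$ and $I=0$. We obtain, in turn,
\[
\|\Xi^+\|_4\le C\sqrt n,\qquad \delta_{RD}\|Y\|_4\le p\theta\|Q\|_4+C\sqrt n,\qquad
\theta\|Q\|_4\le\delta_{RD}\|Y\|_4+C\sqrt n .
\]
Next apply it to $-\Xi$ and to $s-X-x_0\ell$. Where the latter is positive, $U=-K\le\omega$ and $Q=0$. This gives
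\[
\delta_{RC}\|\Xi^-\|_4\le(\mu_*q_*+o(1))\|I\|_4+C\sqrt n,\qquad
(\mu_*-o(1))\|I\|_4\le\delta_{RC}\|\Xi^-\|_4+C\sqrt n .
\]
Since $p<1$ and $q_*<1$, the $L^4$ norms of $Q$, $I$, $Y$ and $\Xi$ are all $O(\sqrt n)$. Also $z-\omega=(\Xi+Y+Q-I)/\sigma$. Hence $L=O(\sqrt n)$, and
\begin{equation}\label{eq:apriori}
\|x\|_4=O(\ell^{1/2}),\qquad \frac{\A X}{\mu_*nh}=z-U+R,\qquad \|z-\omega\|_4+\|R\|_4=O(\ell^{-1/2}).
\end{equation}

\medskip\noindent\emph{Step 2: uniform integrability.} Let $\bar v=1-v(z)$ and $y=(x-a)^+$, where $a\ge x_0$. Write $\tilde\A=\ell^2\A/(\mu_*n)$. We use the test function $\bar vy^2$. Its drift is $y^2\tilde\A\bar v+\bar v\tilde\A y^2$, plus a cross term from simultaneous jumps.

Since $|\A N|\le C\ell(1+|x|)$, we have $|\tilde\A\bar v|\le C\ell^{-2}(1+|x|+\rho/n)$. The cross term is at most $C\ell^{-1}(1+y)\rho/n$ in absolute value. By \eqref{eq:apriori}, both the first term and the cross term therefore have mean $O(\ell^{-1/2})$. For the remaining term,
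\[
\tilde\A y^2\le2y(z-K+R)+\frac{\rho}{\mu_*n}1_{\{x>a-1\}}.
\]
Where $\bar v>0$ we have $z-K\le-k$, with $k=K-z_+>0$. Moreover $2R\le k+R^2/k$, and $\E[yR^2]=O(\ell^{-1/2})$. Thus Lemma~\ref{lem:occ} and the Cauchy--Schwarz inequality give
\[
k\,\E[\bar v\,(x-a)^+]\le C\bigl(\E[\bar v\,1_{\{x>a-1\}}]\bigr)^{1/2}+o(1),
\]
with $C$ independent of $a$. Taking $a=x_0$ shows that $\E[\bar vx^+]=O(1)$. Markov's inequality then gives $\limsup_n\E[\bar v(x-a)^+]\le Ca^{-1/2}$ for large $a$. So $(1-v(z))x^+$ is uniformly integrable. The same argument, applied to $v(z)((-x-a)^+)^2$ with $k=K+z_-$, shows that $v(z)x^-$ is uniformly integrable.

\medskip\noindent\emph{Step 3: the limit under a feedback rule.} For $|z|<K$, let $m_z^U$ be the probability density proportional to $\exp(-\int_0^x(U(t,z)-z)\,dt)$, and put
\[
\Phi^U(z)=Dv'(z)-\beta v(z)+\int\bigl[(1-v(z))\alpha x^++v(z)\bigl(x^-+U(x,z)^2\bigr)\bigr]m^U_z(x)\,dx .
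\]
By \eqref{eq:quad}, $J/(r_*\ell)=x^-+(B/n)(U^2+o(1))$. Also $u=(B/n)U$, and $B/n\to1$ in $L^4$. So Lemma~\ref{lem:slow} and Step 2 show that $L=O(\ell)$.

Take a subsequence along which $L/(r_*\ell)$ tends to its upper limit $\Lambda$ and $(x,z,u)$ converges as in Lemma~\ref{lem:fast}. By \eqref{eq:apriori}, $|\hat z|\le K$ and $\hat u=U(\hat x,\hat z)$. Hence $m_z'=-(U(\cdot,z)-z)m_z$. For $z=\pm K$ no probability density solves this equation. So $|\hat z|<K$ almost surely, and $m_z=m_z^U$. Lemma~\ref{lem:slow}, Step 2, \eqref{eq:flow} and Fatou's lemma now give
\begin{equation}\label{eq:limit}
\Lambda=\E\,\Phi^U(\hat z),\qquad \E\int|x|\,m^U_{\hat z}(x)\,dx\le|\beta|+(1+1/\alpha)\Lambda .
\end{equation}

\medskip\noindent\emph{Step 4: the choice of $U$ on $[z_-,z_+]$.} Choose $\gamma'<\gamma$ with $G_v<\gamma'$ on $[z_-,z_+]$. For each $z$ in this interval there is an $m\in\mathcal M$ with
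\begin{equation}\label{eq:choice}
Dv'(z)+(z^2-\beta)v(z)+\mathcal H(v(z),m)<\gamma' .
\end{equation}
By cutting off $\sqrt m$ smoothly, we may take $m$ to have compact support. The same $m$ works in a neighborhood of $z$, and $\mathcal H$ is convex in $m$. A partition of unity therefore gives mixtures of finitely many such densities, with weights continuous in $z$, that satisfy \eqref{eq:choice} on $[z_-,z_+]$.

Convolve these mixtures with a centered normal density of small variance $\tau^2$, and call the results $\tilde m_z$. Convolution does not increase Fisher information, and it changes the other terms by $O(\tau)$. So the $\tilde m_z$ satisfy \eqref{eq:choice} with some $\gamma''<\gamma$ in place of $\gamma'$. The function $S(x,z)=-\tilde m_z'(x)/\tilde m_z(x)$ is continuous, and $S(x,z)-x/\tau^2$ is bounded.

Let $U_0(x,z)$ be the point of $[-K,K]$ nearest to $z+S(x,z)$. As $K\to\infty$, it agrees with $z+S$ on any given compact set. Moreover $|U_0|\le C(1+|x|)$ and $\exp(-\int_0^x(U_0-z))\le Ce^{-|x|}$, uniformly in $z\in[z_-,z_+]$ and large $K$. Finally, $\int(z+S)^2\tilde m_z=z^2+\mathcal I(\tilde m_z)$. So $\Phi^{U_0}(z)$ converges uniformly to the left side of \eqref{eq:choice} with $m=\tilde m_z$. Fix $K>\max(|z_-|,|z_+|)$ such that $\Phi^{U_0}<\gamma$ on $[z_-,z_+]$.

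\medskip\noindent\emph{Step 5: confining the slow variable.} For $k\ge0$, define a feedback rule by $U_k=U_0$ for $z\in[z_-,z_+]$ and
\[
U_k(x,z)=\begin{cases}U_0\bigl(x-k(z-z_+),\,z_+\bigr),& z_+<z\le K,\\[2pt] U_0\bigl(x-k(z-z_-),\,z_-\bigr),& -K\le z<z_-.\end{cases}
\]
For $z_+<z<K$, the density $m_z^{U_k}$ is obtained from $m^{U_0}_{z_+}$ by an exponential tilt to the right, followed by a shift to the right by $k(z-z_+)$. In this range $v=1$, so
\[
\Phi^{U_k}(z)=-\beta+\int(x^-+U_k^2)\,m_z^{U_k}\,dx .
\]
This is nonincreasing in $k$, and it is at most $-\beta+K^2+\int x^-m^{U_0}_{z_+}$. For $-K<z<z_-$ the tilt and the shift are to the left. There $\Phi^{U_k}(z)=\alpha\int x^+m_z^{U_k}$, which is again nonincreasing in $k$ and bounded. For $k=0$, the function $\Phi^{U_k}$ is continuous on $(-K,K)$.

It follows that there are $\varepsilon>0$ and $C_1>0$, independent of $k$, with these properties:
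\begin{itemize}
\item $\Phi^{U_k}<\gamma$ on $\mathcal Z=[z_--\varepsilon,z_++\varepsilon]$;
\item $\Phi^{U_k}\le C_1$ on $(-K,K)$;
\item $\int|x|\,m_z^{U_k}\ge k\varepsilon-C_1$ for $z\in(-K,K)\setminus\mathcal Z$.
\end{itemize}
By \eqref{eq:limit}, $\Lambda\le C_1$, and hence for large $k$
\[
\Lambda\le\gamma+C_1\PP(\hat z\notin\mathcal Z)\le\gamma+C_1\frac{|\beta|+(1+1/\alpha)C_1}{k\varepsilon-C_1}.
\]
Taking $\gamma=g(\beta)+\eta/2$ and $k$ large completes the proof of Theorem~\ref{thm:main}. \qed

\subsection*{Appendix A.5: Proof of Theorem~\ref{thm:tail}}

Now use \eqref{eq:scale} with $h=\sqrt{b/(\kappa n)}$, and put $\Gamma=bh/D$. Then $h\to0$, $\Gamma\to\infty$, and
\[
\kappa nh^2=b,\qquad b/\sigma=\kappa Dh,\qquad \Gamma/\sigma=b/n=\kappa h^2 .
\]
We must show that $\log L^*=-(\frac43+o(1))\Gamma+O(\log n)$.

\begin{proof}[Proof of the lower bound]
Fix $\eta\in(0,1/10)$. All estimates below are uniform in the state and the control. Let $\psi=\psi(w)$ be the point of $[-2,2]$ nearest to $w$, and let $\Psi(w)=2\psi w-\psi^2$. Then $\Psi'=2\psi$, $\Psi(w)\ge\min(w^2,4)$ and $|w|\le1+\Psi(w)$. Define
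\[
M=N-s-\bar W-\eta Y-\frac{r_*b}{\delta_{RC}}\Psi(w),\qquad y=\frac M\sigma .
\]
The jumps of $W$ have intensity at most $Cn(1+|w|)$, and $bn/\sigma^2=O(1)$. So \eqref{eq:AW} gives
\[
\frac{r_*b}{\delta_{RC}}\A\Psi(w)=2r_*b\,\psi\,(u-w)+o(1)\bigl(J+b+b\Psi(w)\bigr).
\]
By \eqref{eq:conj} with $a=\psi/(1-\eta)$, for large $n$,
\[
2r_*b\,\psi u\le(1-\eta)J+r_*b(\psi^2+5\eta).
\]
Combining these with \eqref{eq:AN}, we get
\[
\A M\ge\eta J+\eta\delta_{RD}Y-\theta Q+r_*b\bigl(\Psi(w)-1-5\eta\bigr)-o(1)\bigl(J+b+b\Psi(w)\bigr).
\]
Next, $\sigma|y-w|\le C(Q+J+Y+b\Psi(w))$ and $\Psi$ is $4$-Lipschitz. Since $b/\sigma\to0$, it follows that $b|\Psi(y)-\Psi(w)|\le o(1)(Q+J+Y+b\Psi(w))$. Therefore, for large $n$,
\begin{equation}\label{eq:AM}
\A M\ge\tfrac12\eta J-2\theta Q+r_*b\bigl(\min(y^2,2)-1-6\eta\bigr).
\end{equation}
Let $a=\sqrt{1+8\eta}$, and define
\[
v(y)=\exp\Bigl(-\Gamma\int_y^\infty(a^2-t^2)^+dt\Bigr),\qquad V(M)=\sigma\int_0^{M/\sigma}v .
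\]
Then $e^{-4a^3\Gamma/3}\le v\le1$. The function $V$ is convex, with $V'=v(y)$ and $V''=(b/n)(a^2-y^2)^+v(y)$.

Fresh arrivals and resolutions change $M$ by exactly $\pm1$, and their total intensity is at least $2\lambda-J$. For these jumps we use the second-order Taylor formula. Its remainder is at least $\frac12\min_{|t|\le1}V''(M+t)$, which equals $\frac b{2n}v(y)((a^2-y^2)^+-o(1))$ and lies in $[0,\frac bnv(y)]$. For the other jumps we use convexity. This gives
\[
\A V(M)\ge v(y)\Bigl[\A M+r_*b\bigl((a^2-y^2)^+-o(1)\bigr)-\frac bnJ\Bigr].
\]
Since $\min(y^2,2)+(a^2-y^2)^+\ge a^2$, inequality \eqref{eq:AM} yields
\[
\A V(M)\ge\eta r_*b\,e^{-4a^3\Gamma/3}-2\theta Q .
\]
By Lemma~\ref{lem:occ}, every policy has $L\ge cb\,e^{-4a^3\Gamma/3}$. As $\eta$ is arbitrary, $\log L^*\ge-(\frac43+o(1))\Gamma$.
\end{proof}

\begin{proof}[Proof of the upper bound]
Fix $\varepsilon\in(0,1/10)$, and put $\eta=\varepsilon^5(1-\varepsilon)/8$ and $K=8/(D\eta)$. Let $\xi=1+(X-s)/(\eta b)$, and consider the finite set of states
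\[
\mathcal O=\{Y=0,\ |\xi|<1,\ -2<z<1-\varepsilon\}.
\]
On $\mathcal O$ we have $X<s$. Start from a state with $\xi=O(1/b)$ and $z+1=O(1/\sigma)$, and serve all $X$ calls at speed $\mu_*(1+h(z+K\xi))$. Let $\tau$ be the exit time from $\mathcal O$. Nobody waits before $\tau$. We first bound $\E\tau$ from below.

Uniformly on $\mathcal O$ we have $z-w=O(h)$, $u=z+K\xi+o(1)$ and $I=\eta b(1-\xi)$. By \eqref{eq:quad}, \eqref{eq:AN} and \eqref{eq:AW},
\[
\A N=r_*b\bigl((z+K\xi)^2-1+\eta(1-\xi)+o(1)\bigr),\qquad \A X=-\mu_*nh\,(K\xi+o(1)).
\]
The jumps of $N$ and $X$ have total intensities $(2+o(1))r_*n$ and $(2+o(1))\mu_*n$, respectively. Let $P(z)=\int_{-1}^z(1-t^2)\,dt$, so that $P(-2)=P(1)=4/3$. With a constant $k$ to be chosen, define
\[
F_1=\exp\bigl(\Gamma[(1-\varepsilon)P(z)+kh^2\xi^2]\bigr),\qquad F_2=\exp(2\Gamma\xi^2).
\]
A jump with increments $\Delta N$ and $\Delta X$ changes $\log F_1$ by
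\[
(1-\varepsilon)\kappa h^2(1-z^2)\Delta N+\frac{2k}{D\eta}h^3\xi\,\Delta X+O(h^4/\Gamma).
\]
Hence, with $k'=2kK\mu_*/(D\eta r_*\kappa^2)$,
\begin{align*}
\frac{\A F_1}{r_*\kappa^2nh^4F_1}
&=(1-\varepsilon)(1-z^2)\bigl((z+K\xi)^2-1+\eta(1-\xi)\bigr)\\
&\qquad+(1-\varepsilon)^2(1-z^2)^2-k'\xi^2+o(1)\\
&\le-\varepsilon(1-\varepsilon)(1-z^2)^2+3\bigl(4K|\xi|+K^2\xi^2+2\eta\bigr)-k'\xi^2+o(1).
\end{align*}
Choose $k$ so large that, for large $n$, this is at most $-\varepsilon(1-\varepsilon)(1-z^2)^2+8\eta$. If $|z+1|\ge\varepsilon$, then $|1-z^2|\ge\varepsilon^2$ on $\mathcal O$, and so $\A F_1\le0$. If $|z+1|<\varepsilon$, then $F_1\le e^{2\varepsilon\Gamma}$.

Similarly, a jump changes $\log F_2$ by $4h\xi\,\Delta X/(D\eta)+O(h^2/\Gamma)$. By the choice of $K$,
\[
\frac{\A F_2}{\mu_*nh^2F_2}=-\frac{16\xi^2}{(D\eta)^2}+o(1).
\]
So $\A F_2\le0$ if $\xi^2\ge\varepsilon$, and otherwise $F_2\le e^{2\varepsilon\Gamma}$.

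Let $F=F_1+F_2$. For large $n$ we have shown that $\A F\le ne^{2\varepsilon\Gamma}$ on $\mathcal O$. Initially $F\le3$. At time $\tau$ we have $|\xi|\ge1$ or $P(z)\ge4/3-\varepsilon^2$, so $F\ge e^{(4/3-3\varepsilon)\Gamma}$. Dynkin's formula gives
\begin{equation}\label{eq:tau}
\E\tau\ge\frac1{2n}e^{(4/3-5\varepsilon)\Gamma}.
\end{equation}

We now define a policy that runs in cycles. At the start of a cycle, all customers in the system, including those in the orbits, are \emph{written off} and are never served again. The manager then sets up a virtual system in the starting state above, consisting of fictitious customers whom he simulates. Fresh calls join the virtual system, which is run as above. An agent assigned to a fictitious call is in reality idle. The cycle ends when the virtual system leaves $\mathcal O$.

The cycle lengths are independent copies of $\tau$. Only customers who have been written off can be lost, and at most $Cn$ customers are newly written off per cycle. By the elementary renewal theorem, $L\le Cn/\E\tau$. With \eqref{eq:tau}, this gives $\log L^*\le-(\frac43-5\varepsilon)\Gamma+3\log n$ for large $n$. As $\varepsilon$ is arbitrary, the proof is complete.
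\end{proof}

\subsection*{Appendix A.6: Proofs of Proposition~\ref{prop:static} and Corollary~\ref{cor:staff}}

\begin{proof}[Proof of Proposition~\ref{prop:static}]
Fix a time $t\ge1$ and an integer $j$. Let $\Pi$ be the number of fresh calls in $[t-1,t]$, and let $X^{\tau}$ be the process $X$ with one extra fresh call at time $\tau$. The Mecke equation for the Poisson process \cite[Theorem 4.1]{LP} gives
\[
\operatorname{Cov}\bigl(1_{\{X(t)>j\}},\Pi\bigr)=\lambda\int_{t-1}^t\bigl[\PP(X^\tau(t)>j)-\PP(X(t)>j)\bigr]d\tau .
\]
Under a schedule, the law of $(X,Y,W)$ does not depend on the order of service. We may therefore give the extra customer the lowest preemptive priority on all his attempts. He then does not affect the others, and $X^\tau-X\in\{0,1\}$. Given the evolution of the others, his first attempt ends at a rate of at most $\nu=\max(\mu_{\max},\theta)$. So the integrand is at least $e^{-\nu}\PP(X(t)=j)$.

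The covariance is at most $\sqrt\lambda/2$. Hence $\PP(X(t)=j)\le e^\nu/(2\sqrt\lambda)$ for all $j$, and so $\E|X(t)-s|\ge c\sqrt n$ for large $n$. Under the law of Lemma~\ref{lem:occ}, this gives $\E(Q+I)\ge c\sqrt n$. By \eqref{eq:flow}, $\E(Q+I)\le CL+b$, which proves the first bound. The second follows from
\[
v_0r_*s+L-v_0\lambda=v_0\,\E J+(1-v_0)L\ge c\,\E(Q+I).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:staff}]
Agents may be left idle, so $L^*(n,s)$ is nonincreasing in $s$. Part (a) therefore follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:g}(d).

For (b), the cost in excess of $v_0\lambda$ is $v_0r_*b+L^*$. By \eqref{eq:flow}, $L^*\ge r_*b^-$, so this excess is at least $r_*\min(v_0,1-v_0)|b|$. At $s=\lceil n\rceil$ it is $O(\ell)$. Hence the minimizing $b$ is $O(\ell)$, and Theorem~\ref{thm:main}, applied along subsequences, gives the expansion. By concavity of $H$,
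\[
\min_\beta\Bigl\{v_0\beta+\max_v\,(H(v)-\beta v)\Bigr\}=H(v_0).
\]
The bounds on $C_*$ now follow from parts (a) and (c) of Lemma~\ref{lem:g}.
\end{proof}

\end{document}
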